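# THE SIZE OF STRONG FORMULATIONS FOR THE TWO-FACILITY NETWORK LOADING PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

The network loading problem asks for the cheapest way to install facilities of two capacities on an undirected network so that given demands can be routed. It is usually attacked by adding valid inequalities to a multicommodity flow model. We study how many inequalities this approach needs on a network with $n$ nodes.

For fixed $\alpha\ge2$ and polynomially bounded integer demands, the worst-case number of valid inequalities in the original variables needed to bring the linear programming bound within a factor $\alpha$ of the optimum, for all prices, is $2^{n^{1+\Theta(1/\alpha)}}$. The lower bound is unconditional. It uses unit demands, arc-specific prices and a facility capacity that depends on $\alpha$, and it holds even if all arc residual capacity inequalities are supplied free of charge. The same expression gives the time needed to find an $\alpha$-approximate design, unless 3SAT formulas of size $s$ can be decided in time $2^{s^\beta}$ for some $\beta<1$. For every fixed capacity $C\ge3$, the worst-case size of an exact formulation is $2^{n^{2\pm o(1)}}$, even with additional variables.

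---

A company that leases a private communications network must decide how many small and how many large circuits to place between each pair of its locations. Magnanti, Mirchandani and Vachani (1991) modeled this decision as the two-facility network loading problem. They introduced cutset, arc residual capacity and three-partition inequalities, and showed that the second class reproduces the Lagrangian bound. On networks with only 6 to 15 nodes, their procedure left an average gap of about 8%. They closed by asking when their inequalities describe the convex hull, and whether further classes would reduce the gap.

Many further classes have since been found. See Bienstock et al. (1998), Atamtürk (2002), Avella, Mattia and Sassano (2007), Agarwal (2009) and Raack et al. (2011). A separate literature treats the problem as buy-at-bulk network design. Andrews (2004) proved polylogarithmic hardness of approximation. Gholami and Hajiaghayi (2026) gave a polynomial time algorithm whose ratio is logarithmic in the number of commodities, together with a matching integrality gap for the natural flow relaxation.

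These results do not say what exponential resources can achieve. That is the relevant question for cutting plane methods, which are applied to small networks and draw on families with $2^n$ or more members. For the traveling salesman problem, dynamic programming gives an exact algorithm and an exact extended formulation of size $2^{O(n)}$. One might therefore expect a rich enough family of node partition inequalities to give at least a constant factor for network loading.

We show that no family of $2^{O(n\log n)}$ inequalities does so, and we find the correct size up to the constant in front of $1/\alpha$. The table summarizes the worst-case results for fixed $\alpha\ge 2$ and polynomially bounded demands.

| Task | Sufficient | Necessary |
|---|---|---|
| Valid inequalities for ratio $\alpha$ | $2^{O(n^{1+4/\alpha}\log n)}$ | $2^{n^{1+1/(60\alpha)}}$ |
| Time for ratio $\alpha$ | $2^{O(n^{1+4/\alpha}\log n)}$ | $2^{n^{1+1/(60\alpha)}}$ (conditional) |
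| Exact extended formulation | $2^{O(n^2\log n)}$ | $2^{\Omega(n^2/\log^3 n)}$ |
| Time for an exact solution | $2^{O(n^2\log n)}$ | $2^{n^{2-\varepsilon}}$, any $\varepsilon>0$ (conditional) |

The first two lower bounds use a capacity that depends on $\alpha$. The last two hold for every fixed capacity of at least 3, including the value 24 of the original application. The conditional entries assume the hypothesis on 3SAT stated in Section 5. We know of no earlier lower bound for this problem that is superexponential in the number of nodes.

Several of our tools have precedents. Mansour and Peleg (1994) used spanners in network design. Encoding a two-prover game by short routes, and excluding other routes by large girth, is due to Andrews (2004). Cygan et al. (2017) grouped vertices to prove superexponential bounds for graph homomorphism. Arora et al. (2006) proved vertex cover gaps for all inequalities of small support. Our lower bound also covers inequalities with arbitrary support and coefficients.

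Section 1 gives the formulation. Section 2 proves the upper bounds and motivates the lower bounds. Section 3 constructs the networks, Section 4 contains the polyhedral results, and Section 5 treats running time. Section 6 concludes. Four auxiliary proofs are in the Appendix.

## 1. Network Loading Problem: Formulation and Measures of Size

An *instance* consists of an undirected network $(N,A)$ with $n$ nodes, an integer $C\ge2$, and a set $K$ of commodities. Commodity $k$ has a positive integer demand $d_k$, and its origin $O(k)$ is connected to its destination $D(k)$. Let $W=\sum_k d_k$.

On arc $e$ we load $x_e$ low capacity (LC) facilities of capacity 1 and $y_e$ high capacity (HC) facilities of capacity $C$. Given prices $a,b\ge0$, we minimize $ax+by$ subject to

$$\sum_j f^k_{ji}-\sum_j f^k_{ij}=\begin{cases}-d_k&i=O(k)\\ d_k&i=D(k)\\0&\text{otherwise}\end{cases}\qquad i\in N,\ k\in K,\tag{1}$$

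$$\sum_k (f^k_{ij}+f^k_{ji})\le x_e+Cy_e\qquad e=\{i,j\}\in A,\tag{2}$$

$$x,y\ge0\text{ and integer},\qquad f\ge0,\tag{3}$$

$$f^k_{ij}+f^k_{ji}\le d_k\qquad \{i,j\}\in A,\ k\in K.\tag{4}$$

Constraints (4) can always be met by canceling flow around cycles. They imply that no design variable needs to exceed $W$. Let $\mathrm{OPT}(a,b)$ be the optimal value and $P$ the convex hull of the solutions. An inequality in $(x,y,f)$ is *valid* if it holds on $P$.

For a family $\mathcal F$ of valid inequalities, let $\mathrm{LP}_{\mathcal F}(a,b)$ be the value of the linear relaxation with $\mathcal F$ appended. We say that $\mathcal F$ *has ratio* $\alpha$ if

$$\mathrm{OPT}(a,b)\le\alpha\,\mathrm{LP}_{\mathcal F}(a,b)\qquad\text{for all }a,b\ge0 .$$

The family may depend on the instance in any way, and we do not require that it be easy to separate. Like the classes in the literature, it does not depend on the prices. (For known prices, the single inequality $ax+by\ge \mathrm{OPT}(a,b)$ suffices.)

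An inequality is *$r$-local* if all its design and flow variables belong to at most $r$ arcs. Arc residual capacity inequalities are 1-local. An *extended formulation* is a linear system in additional variables that projects onto $P$. Its size is its number of inequalities.

## 2. Upper Bounds and Motivation

We use the following theorem of Althöfer et al. (1993). Given nonnegative arc lengths and an integer $h\ge1$, one can find in polynomial time a set of $O(n^{1+1/h})$ arcs, called a *spanner*, in which the ends of every arc $e$ are joined by a path at most $2h-1$ times as long as $e$.

**Proposition 1.** *For every instance and every integer $h\ge1$:*

1. *A solution of cost at most $(2h-1)\,\mathrm{OPT}(a,b)$ can be found in time $2^{O(n^{1+1/h}\log(nW))}$ times a polynomial in the input size.*
2. *Some family of $2^{O(n^{1+1/h}\log(hnW))}$ valid inequalities has ratio $2h$.*
3. *$P$ has an extended formulation of size $2^{O(n^2\log(nW))}$.*

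**Proof.** A design stays feasible if we replace a facility on arc $e$ by one facility of the same type on each arc of a path joining the ends of $e$. Hence some solution of cost at most $(2h-1)\,\mathrm{OPT}(a,b)$ has its LC facilities on a spanner for $a$ and its HC facilities on a spanner for $b$. Enumerate these designs with entries at most $W$, and test each by linear programming. This proves part 1.

For part 2, put $\eta=1/(2hn^2W)$. Consider all pairs of arc sets that obey the spanner size bound, connect the ends of every arc, and carry lengths from $\{0,\eta,2\eta,\dots,1\}$. Let $\mu_e$ and $\mu'_e$ be the distances between the ends of $e$ in the two sets. Include in $\mathcal F$ the inequality

$$\mu x+\mu' y\ge \mathrm{OPT}(\mu,\mu').$$

The family has the stated size.

Now take prices with positive optimum, scaled so that $\mathrm{OPT}(a,b)=1$. Truncate them at 1 and round down to multiples of $\eta$, obtaining $a',b'$. A design with entries at most $W$ either uses a facility of rounded price 1, or loses at most $n^2W\eta$ in cost through the rounding. Thus $\mathrm{OPT}(a',b')\ge1-1/(2h)$.

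Let $\mu,\mu'$ come from spanners for $a',b'$. The replacement argument gives $\mathrm{OPT}(\mu,\mu')\ge \mathrm{OPT}(a',b')$. Since $(\mu,\mu')\le(2h-1)(a,b)$, we get $\mathrm{LP}_{\mathcal F}(a,b)\ge1/(2h)$.

For part 3, each of the at most $(W+1)^{n^2}$ feasible designs with entries at most $W$ defines a polytope of flows. The polyhedron $P$ is the convex hull of these polytopes plus the nonnegative orthant in $(x,y)$. Apply the formulation of Balas (1998) for a union of polytopes. ⊗

Taking $h=\lfloor\alpha/2\rfloor$ and $h=1$ gives the upper bounds in the table. They come from enumeration, and the rest of the paper shows that enumeration is nearly the best possible.

### An Example

Take nodes $s,t,u_1,\dots,u_p,v_1,\dots,v_p$ and all arcs $su_i$, $u_iv_j$ and $v_jt$. Place a demand $C-r_{ij}$ between $u_i$ and $v_j$, where $0<r_{ij}<C$, and a demand $R<C$ between $s$ and $t$.

A solution of minimum total capacity uses only shortest paths and fills every facility. It can load an HC facility on $u_iv_j$ only by sending at least $r_{ij}$ units of the $s$–$t$ commodity through that arc. The possible sets of such arcs are therefore the solutions of the knapsack constraint $\sum r_{ij}y_{ij}\le R$. So $2p+2$ nodes hold $p^2$ interacting decisions.

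This example needs a large $C$ to be difficult, and it produces no large gap. For a large gap we first build a sparse network in which only short paths matter. We then identify distant nodes. This reduces the number of nodes by a power, while preserving every arc and creating no new short path for any commodity.

## 3. Construction of the Networks

A *label cover problem* $\Phi$ consists of a bipartite multigraph with vertex set $V=V_1\cup V_2$ and edge set $E$, and a map $\pi_c:\mathbb Z_q\to\mathbb Z_q$ for each edge $c$. We write $c=uv$ with $u\in V_1$. A labeling $\sigma:V\to\mathbb Z_q$ *satisfies* $c$ if $\pi_c(\sigma(u))=\sigma(v)$. Let $\mathrm{val}(\Phi)$ be the largest fraction of edges that a labeling satisfies. In this section the multigraph is $\Delta$-regular and has $M$ edges.

Fix integers $C\ge2$ and $g\ge13$, and put

$$\tau=(66C)^{-2},\qquad \delta=\frac{\tau^2}{20C^2}.\tag{5}$$

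It is important that $\delta$ does not depend on $q$ or $\Delta$. Constants hidden in $O(\cdot)$ may depend on $C,g,q,\Delta$.

### 3.1 A template

**Proposition 2.** *There are a multiple $Z$ of $C\Delta$, a set $T$ of $Z$ slots, a subset $T_0$ of at least $9Z/10$ slots, and partitions $\Pi(j,\ell,i)$ of $T$ into blocks of size $C$, for $j\in\{1,2\}$, $\ell\in\mathbb Z_q$ and $i\in\{1,2,3\}$, with the following properties.*

1. *Fix $j$ and $\ell$, and let $U$ be a set of at most $\tau Z/C$ blocks from the three partitions $\Pi(j,\ell,\cdot)$. Then at most $3|U|/4$ slots have all three of their blocks in $U$.*
2. *The bipartite graph that joins each slot of $T_0$ to its $6q$ blocks has no cycle of length at most $2g$.*

**Proof.** See the Appendix.

Blocks of different partitions are regarded as distinct. The template has constant size, so exhaustive search finds it.

### 3.2 The sparse network

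Color $E$ with $\Delta$ colors so that each color class is a perfect matching. Split $T$ into $\Delta$ equal parts, one for each color.

*Commodities.* For each edge $c$ and each slot of $T_0$ having the color of $c$, create a commodity with unit demand and its own origin and destination nodes. We say that the commodity is *at* the two ends of $c$. The commodities at one vertex have distinct slots. Put

$$Q=MZ/\Delta=|V|Z/2 .$$

There are between $9Q/10$ and $Q$ commodities, and at most $Q/M$ for each edge.

*Gates.* For each $u\in V_j$, each label $\ell$, and each block of the three partitions $\Pi(j,\ell,\cdot)$, create an arc with two new nodes, its entry and its exit. We call these arcs *gates*. The $3Z/C$ gates for $u$ and $\ell$ form the *pool* $(u,\ell)$.

*Links.* Let $k$ be a commodity at $u$. In each pool $(u,\ell)$, three gates have blocks that contain the slot of $k$. Join them in the order $i=1,2,3$, exit to entry, by two new arcs. The resulting path of five arcs is the *segment* $(k,u,\ell)$. If the edge of $k$ is $uv$, add further arcs

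- from $O(k)$ to the start of every segment $(k,u,\ell)$;
- from the end of every segment $(k,u,\ell)$ to the start of every segment $(k,v,\ell')$;
- from the end of every segment $(k,v,\ell')$ to $D(k)$.

All arcs other than gates are *links*. Each link is *owned* by the commodity for which it was created. Let $\Gamma_k$ consist of the links of $k$ and the gates of its segments. For each pair $(\ell,\ell')$, it contains a *route* $R(k,\ell,\ell')$ from $O(k)$ to $D(k)$ with six gates and seven links. Every gate lies in at most $C$ of the graphs $\Gamma_k$.

Call the whole network $G_0$. It has $O(M)$ nodes and bounded degree, and it does not depend on the maps $\pi_c$.

Let $I$ be the bipartite graph that joins each commodity $k$ to the gates of $\Gamma_k$. Sending commodities to slots and gates to blocks maps $I$ into the graph of Proposition 2, and this map is injective on the neighbors of each vertex. A cycle therefore maps to a closed walk that never reverses a step, and such a walk contains a cycle. Hence

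$$I\text{ has no cycle of length at most }2g.\tag{6}$$

In particular, two commodities share at most one gate, so $G_0$ has no parallel arcs.

### 3.3 Identifying nodes

**Proposition 3.** *In a simple graph with $\nu$ nodes and degree at most a constant $\rho$, we can identify nodes in polynomial time to obtain a simple graph with the same arcs and $O(\nu^{g/(g+1)})$ nodes. Every old path of at most $g$ arcs remains a path, and every cycle of at most $g$ arcs in the new graph is a cycle in the old graph.*

**Proof.** Put $\lambda=\nu^{1/(g+1)}$. Call a node *light* if it represents at most $\lambda$ original nodes. As long as two light nodes are at distance greater than $g$ in the current graph, identify them.

No path of at most $g$ arcs contains both nodes. A new cycle of at most $g$ arcs, including a loop or a parallel pair, would come from such a path. So each step preserves the required properties.

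At the end, at most $\nu/\lambda$ nodes are not light. Every node represents at most $2\lambda$ original nodes and so has degree at most $2\lambda\rho$. The light nodes all lie within distance $g$ of any one of them, so there are at most $(2\lambda\rho+1)^g$ of them. Both counts are $O(\nu^{g/(g+1)})$. ⊗

Add a temporary arc $\{O(k),D(k)\}$ to $G_0$ for each commodity, apply Proposition 3, and remove the temporary arcs. The resulting network $G_1$ has $O(M^{g/(g+1)})$ nodes. Routes remain paths, and different commodities have different pairs of end nodes.

A path from $O(k)$ to $D(k)$ forms a cycle with the temporary arc of $k$. Therefore

$$\text{every }O(k)\text{–}D(k)\text{ path of fewer than }g\text{ arcs in }G_1\text{ is such a path in }G_0.\tag{7}$$

Our instance is the complete network on the nodes of $G_1$ and on any number of additional nodes.

### 3.4 The cost of a design

For a commodity $k$ with edge $c=uv$, call the link between $(k,u,\ell)$ and $(k,v,\ell')$ *closed* if $\pi_c(\ell)\ne\ell'$. All other links are *open*. A set $H$ of gates *serves* $k$ if $G_1$ has an $O(k)$–$D(k)$ path of fewer than $g$ arcs, each of which is an open link or a gate of $H$.

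**Proposition 4.** *If $\mathrm{val}(\Phi)\le\delta$ and $|H|\le Q/30$, then $H$ serves at most $2Q/5$ commodities.*

**Proof.** Starting from $H$, repeatedly add any gate that lies in a segment whose other two gates are already present. Let $F$ be the final set.

*Step 1. Every served commodity $k$, with edge $c=uv$, has a route $R(k,\ell,\pi_c(\ell))$ whose gates all lie in $F$.*

Let $S$ be a shortest $O(k)$–$D(k)$ path in $G_0$ made of open links and gates of $F$. By (7), it has fewer than $g$ arcs. Form the subgraph of $I$ that has an edge $\{k',e\}$ whenever a link of $S$ owned by $k'$ touches the gate $e$. Successive links of $S$ have the same owner or touch a common gate, so this subgraph is connected. It contains $k$ and has fewer than $2g$ edges. By (6), it is a tree. Root it at $k$.

Suppose that the tree contains another commodity. Choose a deepest one, $k'$, and let the gate $e$ be its parent. If $e'$ is a child of $k'$, then every link of $S$ that touches $e'$ is owned by $k'$.

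Start from a link of $S$ owned by $k'$, and follow $S$ in both directions until an end of $e$ is reached. Every node met before then is $O(k')$, $D(k')$, or an end of a child of $k'$. Such a node is not an end of $S$, and the next arc of $S$ again lies in $\Gamma_{k'}$. We obtain a subpath $S'$ in $\Gamma_{k'}$ that joins the two ends of $e$ and does not use $e$.

The four inner nodes of a segment of $k'$ have degree two in $\Gamma_{k'}$. So the cycle $S'+e$ contains the whole segment of $k'$ through $e$. Its other two gates lie on $S$ and hence in $F$, which gives $e\in F$. Replacing $S'$ by $e$ shortens $S$, a contradiction.

Thus $S$ lies in $\Gamma_k$. It first traverses a segment $(k,u,\ell)$, and then the only open link leaving it, to the start of $(k,v,\pi_c(\ell))$. Turning back into another segment at $u$ would force it to return to $O(k)$. Hence $S=R(k,\ell,\pi_c(\ell))$.

*Step 2. Pools with few gates of $H$ help few commodities.*

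Call a pool *heavy* if it has more than $\tau Z/(5C)$ gates of $H$. Consider a pool that is not heavy and has $j$ gates of $H$. If $j=0$, it has no gate of $F$.

Otherwise, note that each gate added to the pool completes a new segment. After $3j+1$ additions, a set of $4j+1\le\tau Z/C$ gates would contain the gates of at least $3j+1$ segments. These segments have distinct slots, contrary to Proposition 2. So the pool has at most $4j$ gates of $F$, and by Proposition 2 it has at most $3j$ complete segments.

In total, at most $3|H|\le Q/10$ commodities have a complete segment in a pool that is not heavy.

*Step 3. Heavy pools give a labeling.*

Let $L(u)$ be the set of labels $\ell$ for which the pool $(u,\ell)$ is heavy. Suppose that $H$ serves more than $2Q/5$ commodities. By Steps 1 and 2, more than $3M/10$ edges $c=uv$ have a label $\ell\in L(u)$ with $\pi_c(\ell)\in L(v)$. Moreover,

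$$\sum_u|L(u)|\le\frac{Q}{30}\cdot\frac{5C}{\tau Z}=\frac{C|V|}{12\tau}.$$

So at most $|V|/20$ vertices have $|L(u)|>5C/(3\tau)$, and these vertices meet at most $M/10$ edges.

Choose each $\sigma(u)$ independently and uniformly from $L(u)$, and arbitrarily if $L(u)$ is empty. The expected fraction of satisfied edges is at least $\frac15\left(\frac{3\tau}{5C}\right)^2>\delta$, a contradiction. ⊗

We now set the prices. Let $a_e=1$ on open links and $b_e=C$ on gates. Every other LC facility costs $g$, and every other HC facility costs $gC$.

**Corollary 5.** *Let $C=15g$. If $\mathrm{val}(\Phi)=1$, then $\mathrm{OPT}\le13Q$. If $\mathrm{val}(\Phi)\le\delta$, then $\mathrm{OPT}\ge gQ/2$.*

**Proof.** Suppose that $\sigma$ satisfies all edges. Load one HC facility on every gate of every pool $(u,\sigma(u))$, at cost $3Z|V|=6Q$. Send each commodity along $R(k,\sigma(u),\sigma(v))$, using seven LC facilities of price 1.

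Now let $\mathrm{val}(\Phi)\le\delta$, and suppose that a solution costs less than $gQ/2$. Let $H$ be the set of gates on which it loads an HC facility. Then $|H|<gQ/(2C)=Q/30$. By Proposition 4, at least $9Q/10-2Q/5=Q/2$ commodities are not served.

The solution pays at least 1 per unit of capacity on every arc. It pays at least $g$ per unit on every arc that is neither an open link nor in $H$. Each flow path of an unserved commodity has at least $g$ arcs or contains an arc of the latter kind. So each such commodity accounts for a cost of at least $g$, a contradiction. ⊗

## 4. Polyhedral Results

### 4.1 Approximate descriptions

We keep the instance fixed and choose the maps $\pi_c$, and hence the prices, at random. Each choice has a cheap fractional solution. We show that any one valid inequality cuts off only an exponentially small share of these solutions.

**Proposition 6.** *Let $\gamma=1/(100\Delta^3)$. For every $w$, there is a $\Delta$-regular bipartite multigraph with $2w$ vertices and $M=\Delta w$ edges in which every set of at most $\gamma M$ edges can be oriented so that at most two of them enter any vertex.*

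**Proof.** See the Appendix.

**Theorem 7.** *For every $\alpha\ge1$ there is a capacity $C$ such that, for all sufficiently large $n$, some instance with unit demands on the complete $n$-node network has the following property. Let $r=n^{1+1/(60\alpha)}$. No family that consists of all $r$-local valid inequalities and at most $2^r$ other valid inequalities has ratio $\alpha$.*

**Proof.** Put $g=\lfloor50\alpha\rfloor+1$ and $C=15g$, and take $\delta$ from (5). Put $q=\lceil2/\delta\rceil$ and $\Delta=\lceil6\delta^{-2}\ln q\rceil$.

Apply Section 3 to the multigraph of Proposition 6. We can choose $M=\Theta(n^{1+1/g})$ so that $G_1$ has at most $n$ nodes, and then add nodes to reach $n$. Since $g\le51\alpha$, we have $r=o(M)$.

Choose $\omega\in\mathbb Z_q^E$ uniformly at random, let $\pi_c(\ell)=\ell+\omega_c$, and use the prices of Section 3.4. The polyhedron $P$ does not depend on $\omega$.

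*Step 1. The optimum is usually large.*

A fixed labeling satisfies the edges independently, each with probability $1/q\le\delta/2$. By Hoeffding's inequality, it satisfies more than $\delta M$ edges with probability at most $e^{-\delta^2M/2}\le q^{-3w}$. There are $q^{2w}$ labelings. So with probability at least $1/2$, Corollary 5 gives

$$\mathrm{OPT}\ge gQ/2>25\alpha Q.\tag{8}$$

*Step 2. A cheap fractional point.*

Define $z(\omega)=(x,y,f)$ as follows. Split each commodity $k$, with edge $c$, equally among the $q$ routes $R(k,\ell,\ell+\omega_c)$. On each link, let $x_e$ equal the flow. On each gate, let $y_e=3/q$. Set all other design variables to zero.

This point satisfies (1). Its links cost at most $7Q$, and its gates cost $9Z|V|=18Q$. Its total cost is therefore at most $25Q$.

For $B\subseteq E$, define $z^B(\omega)$ in the same way, except that commodities whose edges are outside $B$ are split equally among all $q^2$ routes. We can write

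$$z(\omega)=z_0+\sum_{c\in E}z_c(\omega_c),\qquad z^B(\omega)=z_0+\sum_{c\in B}z_c(\omega_c)+\sum_{c\notin B}\bar z_c .$$

Here $z_0$ holds the values of $y$, the vector $z_c$ holds the flows and link capacities of the commodities of $c$, and $\bar z_c$ is the mean of $z_c$ over $\mathbb Z_q$.

*Step 3. If $|B|\le\gamma M$, then $z^B(\omega)\in P$ for every $\omega$.*

Orient $B$ as in Proposition 6, and choose a uniformly random labeling $\sigma$. Send the commodities of $c=uv$ along the routes with labels

$$\begin{array}{ll}(\sigma(u),\ \sigma(v))&\text{if }c\notin B,\\ (\sigma(u),\ \sigma(u)+\omega_c)&\text{if }c\in B\text{ enters }v,\\ (\sigma(v)-\omega_c,\ \sigma(v))&\text{if }c\in B\text{ enters }u.\end{array}$$

Each vertex makes three requests for labels. It requests its own label under $\sigma$, and the label used at it by each entering edge of $B$. Any remaining requests are uniformly random. For every request of $\ell$ by $u$, load one HC facility on each gate of the pool $(u,\ell)$. Load one LC facility on each link that carries flow.

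No gate carries more than $C$ units, so this is a feasible integer solution. Each requested label is uniformly distributed, so the mean of $y_e$ on a gate is $3/q$. The mean flows and link capacities are also those of $z^B(\omega)$. Thus $z^B(\omega)$ is an average of feasible solutions.

*Step 4. The point $z(\omega)$ satisfies every $r$-local valid inequality.*

Given $r$ or fewer arcs, let $B$ consist of the edges of those commodities $k$ for which $\Gamma_k$ contains one of the arcs. Then $|B|\le Cr\le\gamma M$ for large $n$. The points $z(\omega)$ and $z^B(\omega)$ agree in all variables of the given arcs, and Step 3 applies. In particular, $z(\omega)$ satisfies (2) and (4).

*Step 5. Any fixed valid inequality is violated by $z(\omega)$ with probability at most $\exp(-\gamma^2M/(8q^4))$.*

Write the inequality as $\varphi(z)\ge\varphi_0$, with $\varphi$ linear. The random variables

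$$X_c=\varphi(\bar z_c)-\varphi(z_c(\omega_c))$$

are independent and have mean zero. Let $m_c\ge0$ be the largest value of $X_c$, and let $B$ consist of $\lfloor\gamma M\rfloor$ edges with the largest $m_c$.

Put $\bar z=z_0+\sum_c\bar z_c$. Apply Step 3 with each $\omega_c$, $c\in B$, chosen to maximize $X_c$. This gives $\varphi(\bar z)-\sum_{c\in B}m_c\ge\varphi_0$. Since $\varphi(z(\omega))=\varphi(\bar z)-\sum_{c\in E}X_c$, a violation requires

$$\sum_{c\in B}(X_c-m_c)+\sum_{c\notin B}X_c>0.\tag{9}$$

If $\min_{c\in B}m_c=0$, then $X_c=0$ outside $B$, and (9) is impossible. Otherwise, scale the inequality so that $\min_{c\in B}m_c=1$. Put $t=\gamma/q^3$.

For $c\in B$, we always have $X_c-m_c\le0$. With probability at least $1/q$ we have $X_c\le0$, and then $X_c-m_c\le-1$. Hence

$$\mathbb E\,e^{t(X_c-m_c)}\le1-\frac{1-e^{-t}}{q}\le e^{-t/(2q)}.$$

For $c\notin B$, the $q$ equally likely values of $X_c$ are at most 1 and sum to zero. They therefore lie in $[1-q,1]$, and Hoeffding's lemma gives $\mathbb E\,e^{tX_c}\le e^{t^2q^2/8}$.

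For large $n$ we have $|B|\ge\gamma M/2$. By Markov's inequality, the probability of (9) is at most

$$\exp\left(-\frac{t\gamma M}{4q}+\frac{t^2q^2M}{8}\right)=\exp\left(-\frac{\gamma^2M}{8q^4}\right).$$

*Step 6. Conclusion.*

Let $\mathcal F$ be a family as in the statement. Since $r=o(M)$, Steps 4 and 5 show that $z(\omega)$ violates some member of $\mathcal F$ with probability less than $1/2$ for large $n$. So for some $\omega$, inequality (8) holds and $z(\omega)$ satisfies all of $\mathcal F$. For the corresponding prices, $\mathrm{LP}_{\mathcal F}\le25Q<\mathrm{OPT}/\alpha$. ⊗

The capacity must grow with $\alpha$. The plain relaxation has an optimal solution with integer flows, and rounding up its design loses at most a factor $C$.

**Corollary 8.** *No constant bounds, over all instances, the ratio of the following inequalities taken together: the cutset, arc residual capacity and three-partition inequalities, and all inequalities in the design variables that are valid for an aggregation of the network into at most $n^{1/4}$ supernodes.*

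**Proof.** The arc residual capacity inequalities are 1-local, and there are $2^{O(n)}$ cutset and three-partition inequalities.

There are at most $n^n$ aggregations. In the instances of Theorem 7 we have $W\le n^2$. The design polyhedron of each aggregation is full-dimensional, has dimension at most $\sqrt n$, and is generated by at most $(W+1)^{\sqrt n}$ points and $\sqrt n$ rays. It therefore has $2^{O(n\log n)}$ facets, and these imply all its valid inequalities. The total number is less than $2^r$ for large $n$. ⊗

### 4.2 Exact descriptions

Let $\mathrm{STAB}(J)$ be the stable set polytope of a graph $J$, and let $\mathrm{stab}(J)$ be the largest size of a stable set. The Cartesian product $X\square Y$ has vertex set $V(X)\times V(Y)$. Two vertices are adjacent if they agree in one coordinate and are adjacent in the other. The next result stores a subgraph of the product on about as many nodes as the two factors have vertices and edges.

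**Proposition 9.** *Let $C\ge3$, and let $J$ be a subgraph of $X\square Y$ with maximum degree at most 3. There is an instance with demands at most $C$, on the node set $V(X)\cup E(X)\cup V(Y)\cup E(Y)$, for which $\mathrm{STAB}(J)$ is a projection of a face of $P$. For suitable explicit prices, its optimal value determines $\mathrm{stab}(J)$.*

**Proof.** Join each edge of $X$ or $Y$, regarded as a node, to its two ends. For each vertex $(u,v)$ of $J$, add the *vertex arc* $\{u,v\}$ and a demand $C-\deg_J(u,v)$ between $u$ and $v$. Omit this demand if it is zero.

For each edge of $J$ from $(u,v)$ to $(u,v')$, add a unit demand between $u$ and the node $vv'$. Treat edges from $(u,v)$ to $(u',v)$ symmetrically. Each of these edge commodities has exactly two shortest paths, one through each of the two corresponding vertex arcs.

Let $L$ be the sum over all commodities of demand times distance, with distance measured in arcs. The inequality $\sum_e(x_e+Cy_e)\ge L$ is valid. A solution meets it with equality exactly when it uses only shortest paths and fills all its facilities.

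In such a solution a vertex arc carries at most $C$ units. It carries $C$ units only if it receives the whole demand of every incident edge of $J$. So the values of $y$ on the vertex arcs form the incidence vector of a stable set.

Conversely, take a stable set. Route each edge commodity through its end in the set if it has one, and through either end otherwise. Route the other commodities directly. Load HC facilities on the vertex arcs of the set, and cover all remaining flow exactly by LC facilities. This solution lies on the face.

Finally, let $a_e=1$ everywhere. Let $b_e=C-1/(L+1)$ on vertex arcs and $b_e=C$ elsewhere. A solution of total capacity at least $L+1$ costs at least $L+1-1/C>L$. Therefore $\mathrm{OPT}=L-\mathrm{stab}(J)/(L+1)$. ⊗

An *odd subdivision* $J$ of a graph $J_0$ replaces each edge by a path with an odd number of edges.

**Proposition 10.** *Given a graph $J_0$ with $\nu$ vertices and maximum degree at most 3, we can construct in polynomial time graphs $X$ and $Y$ with $O(\sqrt\nu\log\nu)$ vertices and edges, and an odd subdivision of $J_0$ that is a subgraph of $X\square Y$.*

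**Proof.** See the Appendix.

We use two standard operations (compare Avis and Tiwary, 2015).

First, in an odd subdivision $J$, group the inner vertices of each path into consecutive pairs. The face of $\mathrm{STAB}(J)$ on which every pair contains a chosen vertex projects onto $\mathrm{STAB}(J_0)$. Also, $\mathrm{stab}(J)-\mathrm{stab}(J_0)$ equals the number of pairs.

Second, a vertex of degree $j>3$ can be replaced by a path on $2j-1$ vertices, with one old edge attached to each odd-numbered vertex. On the face where every edge of these paths has a chosen end, the odd-numbered vertices of each path agree. This face projects onto the old stable set polytope.

**Theorem 11.** *For every fixed $C\ge3$ and infinitely many $n$, there is an instance with $n$ nodes and demands at most $C$ for which every extended formulation of $P$ has size $2^{\Omega(n^2/\log^3n)}$.*

**Proof.** Göös, Jain and Watson (2018, Theorem 1 and the remark following it) give a family of bounded degree graphs on $\nu$ vertices whose stable set polytopes require extended formulations of size $2^{\Omega(\nu/\log\nu)}$.

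Reduce the degree to 3 by the second operation, which multiplies the number of vertices by a constant. Then apply Propositions 10 and 9. We obtain an instance with $n=O(\sqrt\nu\log\nu)$ nodes for which the original polytope is a projection of a face of $P$. Taking faces and projections does not increase the size of an extended formulation, and $\nu=\Omega(n^2/\log^2n)$. ⊗

## 5. Computational Complexity

Theorem 7 does not restrict methods that use the prices in other ways. To cover all algorithms, we assume the following.

**Weak Exponential Time Hypothesis.** *For no $\beta<1$ can 3SAT formulas of size $s$ be decided in time $O(2^{s^\beta})$.*

We do not use the full Exponential Time Hypothesis, of which refutations have been announced. Bartlmae (2026) states the weak form and notes that those announcements do not refute it.

**Proposition 12.** *For every $\delta>0$ there are constants $q$ and $\Delta$ and a polynomial time map from 3SAT formulas of size $s$ to $\Delta$-regular label cover problems with $q$ labels and at most $s(\log s)^{O(1)}$ edges. Satisfiable formulas yield value 1, and unsatisfiable formulas yield value at most $\delta$.*

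**Proof.** Apart from regularity, this is Theorem 1.2 of Bafna, Minzer and Vyas (2024). The Appendix supplies the regularity.

**Theorem 13.** *Assume the Weak Exponential Time Hypothesis.*

1. *For every $\alpha\ge1$ there is a capacity $C$ for which no algorithm finds a solution of cost at most $\alpha\,\mathrm{OPT}$ in time $O(2^{n^{1+1/(60\alpha)}})$. This holds even with unit demands and with integer prices bounded in terms of $\alpha$.*
2. *For every $C\ge3$ and $\varepsilon>0$, no algorithm solves the problem exactly in time $2^{n^{2-\varepsilon}}$ times a polynomial in the input size, even with demands at most $C$.*

**Proof.** For part 1, take $g=\lfloor50\alpha\rfloor+1$, $C=15g$, and $\delta$ from (5). Apply Proposition 12 and Section 3 to a formula of size $s$. The network has $n\le s^{g/(g+1)+o(1)}$ nodes.

Since $13\alpha Q<gQ/2$, Corollary 5 shows that the cost of an $\alpha$-approximate solution decides satisfiability. Since $g<60\alpha$, we have

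$$\frac g{g+1}\left(1+\frac1{60\alpha}\right)<1 .$$

So the stated running time would contradict the hypothesis.

For part 2, a formula of size $s$ reduces to a maximum stable set problem with $O(s)$ vertices and degree at most 3 (Garey, Johnson and Stockmeyer, 1976). Propositions 10 and 9 reduce this problem to network loading on $n=O(\sqrt s\log s)$ nodes. We may assume $\varepsilon<1$, and then $n^{2-\varepsilon}\le s^{1-\varepsilon/3}$ for large $s$. ⊗

The construction of Section 3 uses both types of facility. With a single type it still gives superexponential bounds, but with a smaller exponent.

**Corollary 14.** *If only HC facilities are available, then Theorem 7 and, under the same hypothesis, part 1 of Theorem 13 hold with $1/(40000\alpha^2)$ in place of $1/(60\alpha)$.*

**Proof.** Put $h=\lfloor50\alpha\rfloor+1$, $C=15h$ and $g=hC$, so that $g<40000\alpha^2$. Charge 1 for a facility on an open link, $C$ on a gate, and $g$ elsewhere.

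In all the integer and fractional solutions constructed above, use $y$ in place of $x$ on the links. Their costs remain at most $13Q$ and $25Q$, respectively.

If $\mathrm{val}(\Phi)\le\delta$, a solution of cost less than $hQ/2$ loads fewer than $Q/30$ gates. By Proposition 4 it leaves at least $Q/2$ commodities unserved. Each of them accounts for a cost of at least $g/C=h$, a contradiction. Thus $\mathrm{OPT}\ge hQ/2>25\alpha Q$. The remaining steps of both proofs are unchanged. ⊗

## 6. Conclusions

For polynomially bounded demands, guaranteeing a fixed ratio $\alpha\ge2$ in the two-facility model takes $2^{n^{1+\Theta(1/\alpha)}}$ valid inequalities in the worst case. An exact formulation takes $2^{n^{2\pm o(1)}}$, even for $C=24$ and even with additional variables. These results give worst-case answers to the closing questions of Magnanti, Mirchandani and Vachani. Classes with a few inequalities for each node partition cannot guarantee any constant ratio, even when combined with the Lagrangian bound.

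The results are asymptotic and the constants are large, so they do not predict the gaps on particular small networks. Theorem 7 also does not automatically cover classes that have both large support and more than $2^r$ members, such as the full class of flow-cutset inequalities.

Three questions remain. First, is the exponent $1+\Theta(1/\alpha)$ also correct for a single facility, where Corollary 14 gives only $1+\Omega(1/\alpha^2)$? Second, does Theorem 7 extend to approximate formulations with additional variables? Finally, what is the smallest ratio attainable with $2^{n^{2-\varepsilon}}$ inequalities for some $\varepsilon>0$?

## Appendix

**Proof of Proposition 2.** Choose the $6q$ partitions independently, each by assigning the slots uniformly at random to $m=Z/C$ numbered blocks of size $C$. Let $Z\to\infty$ through multiples of $C\Delta$.

For property 1, fix $j$ and $\ell$. Let $1\le u\le\tau m$ and $t=\lfloor3u/4\rfloor+1$, so that $3u/4<t\le u$. The probability that some $u$ blocks include all three blocks of some $t$ slots is at most

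$$\binom{3m}{u}\binom Zt\left(\frac um\right)^{3t}\le\left(\frac{3em}{u}\right)^u\left(\frac{4Cm}{u}\right)^t\left(\frac um\right)^{3t}\le\left(33C\sqrt{\frac um}\right)^u .$$

The last expression is at most $2^{-u}$, and it tends to zero for each fixed $u$. So the sum over $u$ tends to zero. There are only $2q$ pairs $(j,\ell)$, so property 1 holds with probability tending to 1.

For property 2, consider cycles of length $2i\le2g$ in the graph on all slots and blocks. Such a cycle is specified by $i$ distinct slots in cyclic order and a partition for each consecutive pair. There are at most $(6qZ)^i$ choices.

The blocks on a cycle are distinct, so pairs assigned to the same partition are disjoint. Placing the slots one at a time shows that all pairs fall into common blocks with probability at most $(C/(Z-2g))^i$. The expected number of short cycles is therefore bounded as $Z\to\infty$. With probability tending to 1 there are at most $Z/10$ of them. Delete one slot from each to obtain $T_0$. ⊗

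**Proof of Proposition 6.** Take the union of $\Delta$ independent random perfect matchings between two sets of $w$ vertices. For $1\le j\le w/(50\Delta^2)$, the probability that some $j$ vertices span at least $2j$ edges is at most

$$\binom{2w}{j}\binom{\Delta j}{2j}\left(\frac jw\right)^{2j}\le\left(\frac{e^3\Delta^2j}{2w}\right)^j\le4^{-j}.$$

These probabilities sum to less than 1, so some multigraph has no such set.

In that multigraph, any set of at most $\gamma M=w/(100\Delta^2)$ edges has at most $w/(50\Delta^2)$ ends. It therefore has at most twice as many edges as ends, and so does each of its subsets. By Hall's theorem, each edge can be assigned to one of its ends with at most two edges per vertex. Orient each edge toward its assigned end. ⊗

**Proof of Proposition 10.** Let $p=2^m$ be the least power of two with $p^2\ge\nu$ and $m\ge1$. We use two classical facts, both with polynomial time constructions (see Leighton, 1992).

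- The Beneš network has $p$ inputs, $p$ outputs, and $O(p\log p)$ vertices and edges. It realizes every bijection from inputs to outputs by vertex-disjoint paths of $2m$ edges each.
- Every permutation of a $p\times p$ array is a composition of three permutations that change only the first, only the second, and only the first coordinate, respectively.

Take sets $X_0$ and $Y_0$ of size $p$, and place the vertices of $J_0$ at distinct cells of $X_0\times Y_0$. Split the edges greedily into five matchings. Orient each matching, and extend it to a permutation of the cells that takes tails to heads.

For matching $i$, add to $X$ a copy $X_i$ of $X_0$, a Beneš network from $X_0$ to $X_i$, and a second one from $X_i$ to $X_0$. Add to $Y$ a copy $Y_i$ of $Y_0$, a Beneš network from $Y_0$ to $Y_i$, and an edge from each vertex of $Y_i$ to its original in $Y_0$.

Route the edges of matching $i$ through the stages

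$$X_0\times Y_0\ \to\ X_i\times Y_0\ \to\ X_i\times Y_i\ \to\ X_0\times Y_i\ \to\ X_0\times Y_0 .$$

The first three stages carry out the three permutations. Each of them uses one copy of a Beneš network for every value of the unchanged coordinate, so its paths are disjoint. The last stage is a single edge.

Different stages of one matching meet only in the displayed sets, and different matchings meet only in $X_0\times Y_0$. The resulting paths are therefore internally disjoint. Each has $6m+1$ edges, which is odd. ⊗

**Proof of Proposition 12.** The cited theorem gives a label cover problem of size at most $s(\log s)^{O(1)}$ with constant alphabets. Its value is 1 if the formula is satisfiable and at most $\delta/2$ otherwise. Enlarge both alphabets to a common size $q$ by duplicating a left label and adding unused right labels. This does not change the value.

We now apply the usual expander replacement (see Dinur, 2007). Put $\lambda=\delta/(4\sqrt q)$. For some constant $h$, one can construct in polynomial time, on any number of vertices, an $h$-regular multigraph with loops whose nontrivial normalized eigenvalues have absolute value at most $\lambda$.

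Replace each vertex $u$ by copies $(u,c)$, one for each incident edge $c$, and place such a multigraph on these copies. Replace each edge $c=uv$ by the $h^2$ edges that join a neighbor of $(u,c)$ to a neighbor of $(v,c)$, all with the map $\pi_c$. These edges form the new problem. It is $h^2$-regular, and value 1 is preserved.

Given a labeling of the copies, let $p_u$ be the distribution of labels over all copies of $u$. Let $p_{u,c}$ be their distribution over the neighbors of $(u,c)$. The eigenvalue bound, applied to the indicator of label $\ell$, shows that $|p_{u,c}(\ell)-p_u(\ell)|$ has mean at most $\lambda\sqrt{p_u(\ell)}$ over $c$. Summing over $\ell$, the mean of $\|p_{u,c}-p_u\|_1$ is at most $\lambda\sqrt q$.

Label each old vertex $u$ independently according to $p_u$. The expected fraction of satisfied old edges is within $2\lambda\sqrt q=\delta/2$ of the fraction of satisfied new edges. So an unsatisfiable formula yields value at most $\delta$. ⊗
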